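# A Sharp Polylogarithmic Iteration Bound for Nearest Point Algorithms in Support Vector Machine Classifier Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the number of iterations needed to design a support vector machine (SVM) classifier by a sequential nearest point algorithm. Keerthi, Shevade, Bhattacharyya and Murthy proved that their generic algorithm stops after finitely many iterations. Later bounds are either polynomial in $1/\epsilon$, where $\epsilon$ is the relative accuracy, or depend on the number or the conditioning of the training vectors. We remove both kinds of dependence in every fixed feature dimension $d$. If the algorithm picks a nearly worst violator and retains the vectors it has picked, it stops within $O_d(\log^d(2+L/(\epsilon\rho)))$ iterations, where $L$ is the larger class diameter and $\rho$ is the margin. The exponent $d$ is optimal for every $d\ge3$. Retention cannot be omitted: the algorithms of Wolfe and of Gilbert, Johnson and Keerthi, which keep only the current support vectors, can need $\epsilon^{-\Omega(1)}$ iterations in three dimensions.

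## 1. Introduction.

Designing a maximum margin classifier amounts to finding the distance between two convex polytopes. Keerthi, Shevade, Bhattacharyya and Murthy [15] based a family of iterative SVM algorithms on this fact. This paper sharpens their convergence theorem.

Let $z_1,\dots,z_m$ be the feature vectors, and let the nonempty sets $I$ and $J$ index the two classes. Put $U=\mathrm{co}\{z_k:k\in I\}$ and $V=\mathrm{co}\{z_k:k\in J\}$. The nearest point problem is

$$\min\|u-v\|\quad\text{s.t.}\quad u\in U,\ v\in V.\tag{NPP}$$

**Assumption A1.** The optimal value $\rho$ of NPP is positive.

Let $L$ be the larger of the diameters of $U$ and $V$; we ignore the trivial case $L=0$. Let $d$ be the dimension of the affine hull of the $z_k$, which is at most the rank of the kernel matrix. For $u\in U$, $v\in V$ and $z=u-v$, define the *violation* of index $k$ by

$$\lambda_k(u,v)=\begin{cases}z\cdot(u-z_k)&k\in I,\\ z\cdot(z_k-v)&k\in J.\end{cases}\tag{1}$$

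Given $0<\epsilon<1$, the goal is a pair that satisfies

$$\max_k\lambda_k(u,v)<\frac\epsilon2\|z\|^2.\tag{2}$$

By Theorem 3 of [15], the direction $z$ then separates the classes with margin at least $(1-\epsilon)\rho$.

The *generic sequential algorithm* of [15] picks any $k$ with $\lambda_k\ge\epsilon\|z\|^2/2$. It chooses polytopes $\tilde U\subset U$ and $\tilde V\subset V$ that contain $u$ and $v$ respectively, with $z_k$ in the polytope of its class, and moves to a closest pair of these polytopes. Theorem 5 of [15] states that (2) is reached after finitely many iterations. Its proof gives a count of order $\epsilon^{-2}$.

Two kinds of improvement are known when the worst violator is picked. Gärtner and Jaggi [9] (see also Clarkson [6]) proved a bound of order $L^2/(\epsilon\rho^2)$ for Gilbert's algorithm [10], and showed that this many vectors may be needed in high dimension. Line search methods remain slow even in the plane [4, 14]. Lacoste-Julien and Jaggi [17] proved linear rates for the algorithm of Mitchell, Dem'yanov and Malozemov [19], for Wolfe's algorithm [22], and for the *fully corrective* method, which optimizes over all vectors picked so far. Gupta [13] recently gave linear rates for block transfers. The rates in [17] depend on the pyramidal width of the data, which can be arbitrarily small for given $d$, $L$ and $\rho$.

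The fully corrective method is dual to a form of Kelley's cutting plane method [3, 16]. The classical bad example for Kelley's method is exponential in the dimension, but only linear in $\log(1/\epsilon)$ [20]. Logarithmic upper bounds without a condition number are known for the related Newton and chord methods in one variable [7, 21]. For $d\ge3$ we know of no earlier bound for the fully corrective method, in terms of $d$, $L/\rho$ and $\epsilon$ alone, that is better than a power of $1/\epsilon$.

Our main result is that the worst case for this method, in each fixed dimension $d\ge3$ and with $L/\rho$ bounded by one, is

$$\Theta\big(\log^d(1/\epsilon)\big)\ \text{iterations}.$$

The upper bound holds for all $d$ and all $L/\rho$, with $\log(2+L/(\epsilon\rho))$ in place of $\log(1/\epsilon)$. It involves neither $m$ nor a pyramidal width. It also allows approximate selection, several selections per iteration, and inexact subproblem solutions.

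**Remark 1.** The constant in our bound grows quickly with $d$, so the bound improves on $L^2/(\epsilon\rho^2)$ only when the accuracy is high relative to the dimension. The result concerns the nearest point iteration itself. The ellipsoid method [12] and Clarkson's sampling method [5] work differently and have their own logarithmic bounds in fixed dimension. □

Section 2 states the algorithm and the upper bound, and section 3 proves it. Section 4 shows how to turn linear programs into instances of NPP. This is used in section 5 to prove that the exponent is sharp, and in section 6 to prove that old vectors cannot simply be discarded.

## 2. A Cumulative Sequential Algorithm for NPP.

Let $\omega(x)=\min\{x,x^2/L^2\}$ for $x\geq0$. Suppose $\lambda=\lambda_k(u,v)>0$. Move $u$ or $v$, whichever belongs to the class of $k$, a fraction $\mu$ of the way to $z_k$. This lowers $\|z\|^2$ by at least $2\mu\lambda-\mu^2L^2$. With $\mu=\min\{1,\lambda/L^2\}$ we get a pair whose difference $z'$ satisfies

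$$\|z\|^2-\|z'\|^2\ge\omega(\lambda).\tag{3}$$

Fix a selection parameter $0<\theta\le1$.

**Cumulative Sequential Algorithm for NPP.**

0. Choose any working set of indices $S_0$ that meets both $I$ and $J$. Set $t=0$.

1. Find $u^t\in\mathrm{co}\{z_k:k\in S_t\cap I\}$ and $v^t\in\mathrm{co}\{z_k:k\in S_t\cap J\}$ such that, with $z^t=u^t-v^t$,
$$\lambda_k(u^t,v^t)\le\tfrac15\,\omega\big(\tfrac12\theta\epsilon\|z^t\|^2\big)\quad\forall\,k\in S_t.\tag{4}$$

2. Let $\gamma_t=\max_k\lambda_k(u^t,v^t)$. If (2) holds, stop. Otherwise form $S_{t+1}$ by adding to $S_t$ one or more indices $k$ with $\lambda_k(u^t,v^t)\ge\theta\gamma_t$. Increase $t$ by one and return to step 1. □

An *iteration* is an execution of step 2 that enlarges the working set. All steps can be carried out with kernel evaluations.

By (3), an exact closest pair for $S_t$ has no positive violation on $S_t$, so it satisfies (4). With exact pairs and $\theta=1$ we obtain the fully corrective instance of the generic algorithm. Step 1 can also be done in linear memory by line searches within $S_t$. These end because of (3) and Assumption A1.

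**Theorem 1.** Let $r=d+2$ and

$$\Lambda=\log_2\Big(2+\frac{4L}{\epsilon\rho}\Big),\qquad Q=(r\Lambda+1)\Big\lceil\frac{10dr}{\theta}\Big\rceil^{r}.$$

Every run of the cumulative sequential algorithm stops with a pair satisfying (2) after at most

$$(Q+1)^d\le(2d/\theta)^{O(d^2)}\,\Lambda^d$$

iterations. □

**Remark 2.** The proof does not use the finiteness of the training set. It applies to any two disjoint compact convex sets in $R^d$, with step 2 carried out by support point computations. □

## 3. Proof of the Iteration Bound.

The decrease of $\|z\|$ in one iteration can be very small, so we do not argue by summing decreases. Instead we give every iteration a distinct label, made from the entry times of at most $d$ support vectors, and count the labels.

Suppose that iterations $0,\dots,T-1$ have been performed. For $k\in S_T$, let $t_k$ be the iteration at which $k$ entered the working set, with $t_k=-1$ for $k\in S_0$.

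### 3.1. Violations as Inner Products.

Identify the direction space of the affine hull of the data isometrically with $R^d$. Fix $i_0\in I$ and $j_0\in J$, and define vectors in $R^r$ by

$$\hat z_k=\begin{cases}\big((z_{i_0}-z_k)/L,\ 1,\ 0\big)&k\in I,\\ \big((z_k-z_{j_0})/L,\ 0,\ 1\big)&k\in J,\end{cases}\qquad q(u,v)=\big(Lz,\ \lambda_{i_0}(u,v),\ \lambda_{j_0}(u,v)\big).$$

Then $\lambda_k(u,v)=\hat z_k\cdot q(u,v)$. The entries of $\hat z_k$ lie in $[-1,1]$, and $\|q(u,v)\|\le\sqrt3L\|z\|$.

For $j<T$ put $q_j=q(u^j,v^j)/\gamma_j$. Since $\gamma_j\ge\epsilon\|z^j\|^2/2$ and $\|z^j\|\ge\rho$, we have $\|q_j\|\le2^\Lambda$. Steps 1 and 2 give

$$\hat z_k\cdot q_j\le1\ \text{ always},\qquad \hat z_k\cdot q_j\ge\theta\ \text{ if }t_k=j,\qquad \hat z_k\cdot q_j\le\theta/5\ \text{ if }t_k<j.\tag{5}$$

**Lemma 1.** Let $1\le t\le T$. There are weights $\beta_k\ge0$, $k\in S_t$, which sum to one on each class, of which at most $d+1$ are positive, and which satisfy

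$$\sum_{k:\,t_k\ge s}\beta_k\,\hat z_k\cdot q_j>0\qquad\text{whenever }0\le s\le j<t.\tag{6}$$

**Proof.** Let $(\bar u,\bar v)$ be an exact closest pair for $S_t$, let $\bar z=\bar u-\bar v$, and let $\beta$ be convex weights representing this pair. Its violations are nonpositive on $S_t$, and their $\beta$-weighted sum is zero. Hence every $\hat z_k$ with $\beta_k>0$ is orthogonal to the nonzero vector $q(\bar u,\bar v)$. These $\hat z_k$ span a space of dimension at most $d+1$.

By Carathéodory's theorem for cones, we may reduce the number of positive weights to at most $d+1$ without changing

$$\sum_k\beta_k\hat z_k=\big((z_{i_0}-z_{j_0}-\bar z)/L,\ 1,\ 1\big).$$

The class sums and $\bar z$ are therefore preserved.

Let $j<t$. The set $S_t$ contains $S_j$ and the indices added at iteration $j$. So (3) gives

$$\sum_k\beta_k\lambda_k(u^j,v^j)=\|z^j\|^2-z^j\cdot\bar z\ \ge\ \tfrac12\big(\|z^j\|^2-\|\bar z\|^2\big)\ \ge\ \tfrac12\omega(\theta\gamma_j).$$

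The indices with $t_k<s$ belong to $S_j$ and have total weight at most 2. By (4) they contribute at most $\frac25\omega(\theta\gamma_j)$. The remaining terms have a positive sum, which is (6). □

### 3.2. Narrow Iterations.

By (5), no normalized violation exceeds 1, but it may be very negative. For $0\le s\le i<T$, call iteration $i$ *narrow from $s$* if some $k$ with $t_k=i$ satisfies

$$\hat z_k\cdot q_j\ge-2d\qquad\text{for all }s\le j\le i.\tag{7}$$

Let $N(s)$ be the set of these iterations.

**Lemma 2.** $|N(s)|\le Q$ for every $s$.

**Proof.** Let $D_i$ be the largest absolute determinant of $r$ vectors taken from the standard basis vectors and $q_s,\dots,q_i$. This is nondecreasing in $i$, and $1\le D_i\le2^{r\Lambda}$ by Hadamard's inequality. Divide $N(s)$ into at most $r\Lambda+1$ groups according to $\lfloor\log_2D_i\rfloor$.

Take one group, let $i'$ be its first member, and let $b_1,\dots,b_r$ attain $D_{i'}$. For each $i$ in the group, let $y_i$ be the coordinate vector of $q_i$ in this basis. Cramer's rule gives $\|y_i\|_\infty\le D_i/D_{i'}<2$.

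Let $i<j$ belong to the group, and let $k$ be an index that makes $i$ narrow. Each $b_l$ is a standard basis vector or one of $q_s,\dots,q_i$. Hence $|\hat z_k\cdot b_l|\le2d$, by (5) and (7). Using (5) again,

$$\tfrac45\theta\le\hat z_k\cdot(q_i-q_j)\le2dr\,\|y_i-y_j\|_\infty.$$

So a half-open cube of side $2\theta/(5dr)$ contains at most one of the $y_i$. The cube $(-2,2)^r$ is covered by $\lceil10dr/\theta\rceil^r$ such cubes, and the lemma follows. □

Bases of maximal determinant are a standard device; see Awerbuch and Kleinberg [2]. Li and Siegel [18] use volume comparisons to analyze greedy approximation from linear spans.

### 3.3. Labelling the Iterations.

Fix $t\in\{1,\dots,T\}$ and take the weights of Lemma 1. Call an index *active* if its weight is positive. We construct a sequence $i_1<\dots<i_p$ with

$$p\le d,\qquad i_1\in N(0)\cup\{-1\},\qquad i_{l+1}\in N(i_l+1),\qquad i_p=t-1.\tag{8}$$

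Each class has at most $d$ active indices, so it has one of weight at least $1/d$. Choose such an index in each class. Let $k$ be the one that entered later, breaking ties arbitrarily, and put $i_1=t_k$. If $i_1\ge0$, apply (6) with $s=0$ and any $j\le i_1$. By (5), the terms other than that of $k$ sum to at most 2. Therefore $\hat z_k\cdot q_j>-2/\beta_k\ge-2d$, and $i_1\in N(0)$.

Suppose that $i_l<t-1$ has been defined, and put $s=i_l+1$. By (6), some active index has entry time at least $s$. Let $k$ have the largest weight among these, and put $i_{l+1}=t_k$. For $s\le j\le i_{l+1}$, the sum (6) has at most $d$ other nonzero terms, and each is at most $\beta_k$. Therefore $\hat z_k\cdot q_j>-d$, and $i_{l+1}\in N(s)$.

Each extension uses a new active index, different from the two chosen at the start. There are at most $d-1$ such indices. The construction must therefore reach $t-1$ with $p\le d$, which proves (8).

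The sets $N(s)$ do not depend on $t$, and the last term of the sequence determines $t$. By Lemma 2,

$$T\le(Q+1)(1+Q+\dots+Q^{d-1})\le(Q+1)^d.$$

This proves Theorem 1. □

## 4. Reformulation of Linear Programs as Nearest Point Problems.

Our examples are easiest to describe as linear programs. A *cut* is an affine function $f$ on $R^n$, read as the constraint $f\le0$. For an objective vector $c$, a point $p$ is a *corner* of $n$ cuts if these cuts vanish at $p$, their gradients are linearly independent, and $-c$ is a combination of the gradients with positive coefficients.

Cuts are in *graph form* if the variables are $(x,h)\in R^{n-1}\times R$, the objective is $h$, and each cut is

$$f(x,h)=\alpha_f+a_f\cdot x-h.$$

In this case the condition on the gradients says that the origin is interior to the simplex with vertices $a_f$.

**Lemma 3.** Consider finitely many cuts in graph form on $R^d$, and finitely many of their corners. Let class 1 consist of the points

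$$z_f=(1-\tau^3\alpha_f,\ -\tau a_f),$$

and let class 2 consist of the origin. For all small $\tau>0$ we have $L\le\rho$, and the following holds for each given corner $p=(x,h)$, with defining cuts $\mathcal B$. There is a convex combination $u$ of the points $z_f$, $f\in\mathcal B$, with positive weights, such that

$$\frac{\lambda_f(u,0)}{\|u\|^2}=\frac{\tau^3}{1-\tau^3h}\,f(p)\qquad\text{for every cut }f.\tag{9}$$

In particular, $(u,0)$ is the closest pair for every working set that contains $\mathcal B$ and whose cuts are nonpositive at $p$.

**Proof.** For small $\tau$, all $z_f$ lie within $1/3$ of $(1,0)$, so $L\le2/3\le\rho$. Put $w=(1,\tau^2x)/(1-\tau^3h)$. Then $1-w\cdot z_f$ equals the right side of (9).

For small $\tau$, the origin is still interior to the simplex with vertices $a_f+\tau(1-\tau^3\alpha_f)x$, $f\in\mathcal B$. Let $\beta_f>0$ be its barycentric coordinates. Then

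$$u=\sum_{f\in\mathcal B}\beta_fz_f=\Big(\sum_{f\in\mathcal B}\beta_f(1-\tau^3\alpha_f)\Big)(1,\tau^2x)$$

is a positive multiple of $w$. Also $w\cdot u=1$, since the cuts in $\mathcal B$ vanish at $p$. Hence $w=u/\|u\|^2$, and (9) follows from (1). If $u\cdot z_f\ge\|u\|^2$ throughout the working set, then $u$ has least norm in its convex hull. □

We also need to know how small such parameters must be. Given an integer $\ell\geq1$, call a rational number *short* if its numerator and denominator are at most $2^{O(\ell)}$ in absolute value. The implied constants depend only on $d$.

**Remark 3.** Suppose that a rational function of bounded degree with short coefficients is positive for all small positive arguments. By Cauchy's root bound, its nonzero zeros and poles have modulus at least $2^{-O(\ell)}$. It is therefore positive on an interval $(0,2^{-O(\ell)}]$.

Every requirement on a small parameter, in Lemma 3 and below, is an inequality of this kind, because it involves only a bounded number of points and cuts. A large parameter is treated through its reciprocal. We choose only a bounded number of parameters in succession, so all of them, and all resulting data, can be taken short. The positive values in (9) are then at least $2^{-C\ell}$, where $C$ depends only on $d$. □

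## 5. Sharpness of the Exponent.

**Theorem 2.** For each $d\ge3$ there is $c_d>0$ with the following property. For every sufficiently small $\epsilon$, there are an instance of NPP in $R^d$ with $L\le\rho$ and an initial working set for which the cumulative algorithm, with $\theta=1$ and exact closest pairs, performs at least $c_d\log^d(1/\epsilon)$ iterations. □

The proof nests one slow run inside every step of another. This idea is familiar from Klee–Minty cubes and deformed products [1]. Here we must also respect the worst violator rule and keep all numbers short.

A *ladder* of length $n_0$ in $R^n$ consists of an objective $c$, points $p_1,\dots,p_{n_0}$, a vector $e$, and finite families of cuts $\mathcal F_1,\dots,\mathcal F_{n_0}$ with $\mathcal F_{t+1}=\mathcal F_t\cup\{f_t\}$. It must satisfy three conditions.

(a) Each $p_t$ is a corner of cuts in $\mathcal F_t$, and all cuts in $\mathcal F_t$ are nonpositive at $p_t$.

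(b) For $t<n_0$, the cut $f_t$ is positive at $p_t$ and is the unique largest cut of $\mathcal F_{n_0}$ there.

(c) Every cut $f$ satisfies $\nabla f\cdot e<0$.

### 5.1. A Ladder in the Plane.

Let indices run over $0,\dots,\ell$, and put $\mu_i(x)=3^{-i}(i-x)$. Then $\mu_i(j)\le0$ for $i\le j$. For $j<\ell$, the unique maximum of $\mu_i(j)$ over $i$ is $3^{-j-1}$, attained at $i=j+1$.

With $M=\ell+1$, take the cuts and points

$$\mu_j(x),\qquad \nu_{j,i}(x,y)=3^\ell\mu_i\big(y-M(2jx-j^2)\big),\qquad p_{j,i}=(j,\ Mj^2+i).$$

Order the points lexicographically in $(j,i)$. The initial family consists of $\mu_0$ and all $\nu_{j,0}$. The cut added at $p_{j,i}$ is $\nu_{j,i+1}$ if $i<\ell$, and $\mu_{j+1}$ if $i=\ell$ and $j<\ell$. We have

$$\nu_{j',i'}(p_{j,i})=3^\ell\mu_{i'}\big(i+M(j-j')^2\big),$$

which is negative for $j'\ne j$. For $i<\ell$ we have $\nu_{j,i+1}(p_{j,i})\ge1$, while every $\mu_{j'}(j)$ is at most $1/3$. This gives (b) and the sign condition in (a).

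The cuts $\mu_j$ and $\nu_{j,i}$ vanish at $p_{j,i}$. Their gradients are positive multiples of $(-1,0)$ and $(2Mj,-1)$, so $p_{j,i}$ is a corner for $c=(1,1)$. Condition (c) holds with $e=(1,2M\ell+1)$. We thus have a ladder of length $(\ell+1)^2$ with short data.

### 5.2. Adding a Dimension.

**Lemma 4.** A ladder of length $n_0$ in $R^n$, $n\ge2$, with short data yields a ladder of length $(\ell+1)n_0$ in $R^{n+1}$ with short data and with cuts in graph form.

**Proof.** Conditions (a) and (c) imply $c\cdot e>0$. Scale $e$ so that $c\cdot e=1$. For $0\le j\le\ell$ define

$$s_j=4^{-j},\qquad x_j=(s_j,s_j^2,0,\dots,0)\in R^n,\qquad \phi_j(x)=s_j\big(x^{(2)}-2s_jx^{(1)}\big),$$

where superscripts denote coordinates. Then $\phi_i(x_j)=s_j^3\,\varrho(1-2\varrho)$ with $\varrho=s_i/s_j$. This gives three facts.

(i) $\phi_i(x_j)<\phi_j(x_j)$ for $i<j$, and $\phi_i(x_j)-\phi_j(x_j)\le9/8$ for all $i$.

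(ii) For $j<\ell$, the unique maximum of $\phi_i(x_j)$ over $i$ is at $i=j+1$.

(iii) $\phi_j(x_i-x_j)=s_j(s_i-s_j)^2>0$ for $i\ne j$.

Choose invertible matrices $A_j$ with short entries and $A_j^Tc=\nabla\phi_j$. They exist because both vectors are nonzero and can be completed to bases by standard basis vectors. For $\eta>0$ put

$$\pi_jx=(1-\eta)\phi_j(x)\,e+\eta A_jx.$$

Then $c\cdot\pi_jx=\phi_j(x)$. If $\pi_jx=0$, it follows that $\phi_j(x)=0$ and $A_jx=0$. So $\pi_j$ is invertible. By (iii) and (c), we can fix $\eta$ so small that

$$\nabla f\cdot\pi_j(x_i-x_j)<0\qquad\text{for all old cuts }f\text{ and all }i\ne j.\tag{10}$$

Fix $B$ with $Bf_t(p_t)>2$ for all $t<n_0$. For a small $\sigma>0$, the new cuts are

$$F_j(x,h)=\phi_j(x)-h,\qquad F_{j,f}(x,h)=\phi_j(x)-h+Bf\big(\pi_j(x-x_j)/\sigma\big).$$

The new points, in lexicographic order, are

$$P_{j,t}=\big(x_{j,t},\ \phi_j(x_{j,t})\big),\qquad x_{j,t}=x_j+\sigma\pi_j^{-1}p_t.$$

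The initial family consists of $F_0$ and all $F_{j,f}$ with $f\in\mathcal F_1$. The cut added at $P_{j,t}$ is $F_{j,f_t}$ if $t<n_0$, and $F_{j+1}$ if $t=n_0$ and $j<\ell$.

At $P_{j,t}$ we have exactly $F_j=0$ and $F_{j,f}=Bf(p_t)$. For $i\ne j$, as $\sigma\to0$,

$$F_i(P_{j,t})\to\phi_i(x_j)-\phi_j(x_j),\qquad F_{i,f}(P_{j,t})\to-\infty,$$

the second limit by (10). For small $\sigma$, the sign condition in (a) now follows from (i) and the old ladder. For $t<n_0$, condition (b) follows from (i), the choice of $B$ and the old ladder. For $t=n_0$ it follows from (ii), since every old cut is nonpositive at $p_{n_0}$.

To check the corner condition, write $-c=\sum_fy_f\nabla f$ with $y_f>0$, where the sum is over the cuts defining $p_t$. Give $F_{j,f}$ the coefficient $\sigma y_f/B$. Give $F_j$ the coefficient $1-\sigma\sum_fy_f/B$, which is positive for small $\sigma$. The resulting combination of gradients is

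$$(\nabla\phi_j-\pi_j^Tc,\ -1)=(0,-1).$$

These $n+1$ gradients are independent because $\pi_j$ is invertible. Finally, (c) holds for the direction of increasing $h$. Remark 3 makes all data short. □

**Proof of Theorem 2.** Apply Lemma 4 to the planar ladder $d-2$ times. The result is a ladder in graph form in $R^d$, of length $(\ell+1)^d$. Convert it by Lemma 3, and let $S_0$ consist of the initial family and the origin. Take $\ell=\lfloor C^{-1}\log_2(1/\epsilon)\rfloor$, with $C$ as in Remark 3.

By (9), (a) and (b), the algorithm follows the ladder. At each point before the last, the largest violation is at least $2^{-C\ell}\|z\|^2\ge\epsilon\|z\|^2$, so the algorithm does not stop. It performs $(\ell+1)^d-1$ iterations. □

The initial working set is part of the construction. It has $O(\ell^{d-1})$ elements, a vanishing fraction of the number of iterations.

## 6. The Need for Selection and Retention.

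Theorem 1 places two requirements on the generic algorithm. Without the selection rule, it fails already on the line. Let class 2 be the origin, and let class 1 consist of the numbers $2(1-\epsilon)^k$ for $0\le k\le1/(2\epsilon)$. These lie in $[1,2]$. Taking them in order is a valid run of the generic algorithm with $\lfloor1/(2\epsilon)\rfloor$ iterations, even if every point is retained.

Now keep the selection rule and drop retention. The *discarding algorithm* adds the worst violator, finds the exact closest pair for the working set, and removes all vectors of weight zero. When class 2 is the origin, this is the algorithm of Gilbert, Johnson and Keerthi [11].

**Theorem 3.** There is $c_0>0$ with the following property. For every sufficiently small $\epsilon$, there are an instance of NPP in $R^3$ with $L\le\rho$ and an initial working set of four vectors for which the discarding algorithm needs at least $\epsilon^{-c_0}$ iterations to reach (2).

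**Proof.** The run will circle a triangle while climbing very slowly. Use affine coordinates $\xi_0+\xi_1+\xi_2=1$ on the plane, and read subscripts of $\xi$ modulo 3. Let $n=2^\ell$. For $0\le t\le n$ and small $\delta,\zeta>0$, define

$$a_t=1-t\delta^2+t\delta^3+(3t-2t^2)\delta^5,\qquad b_t=2\delta^{-2}\big(1-t\delta+\tfrac12t(t-1)\delta^2\big),$$

$$F_t=t\delta^2+a_t(\xi_t-t\delta^3)+\zeta\xi_{t-1}-h,\qquad W_t=t\delta^2-b_t(\xi_t-t\delta^3)-h.$$

Let $P_t$ be the common zero of $W_{t-1},F_t,W_t$. Let $P_t'$ be the common zero of $F_t,W_t,F_{t+1}$. We show that the run is $P_1,P_1',P_2,P_2',\dots,P_n$.

First set $\zeta=0$, and let $\delta\to0$ with $n$ fixed. Both linear systems are nonsingular, and both points have $h=t\delta^2$ and $\xi_t=t\delta^3$. Let $1\le t<n$.

*Case 1. The point $P_t$.* Here $\xi_{t-1}=(t-1)\delta^3-\delta^2/b_{t-1}$. Hence $\xi_{t+1}=1-y\delta^3$ with $y=2t-1+O(\delta)$. For $i\equiv t+1\pmod3$,

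$$F_i+h=1-y\delta^3+\big(2(t+1)i-i^2\big)\delta^5+O(\delta^6).$$

The cuts $W_i$ in this residue class tend to $-\infty$, and all cuts in the other two classes are $O(\delta)$. So $F_{t+1}$ is the unique largest cut, and it is positive.

*Case 2. The point $P_t'$.* Here $\xi_{t+1}=(t+1)\delta^3-\delta^2/a_{t+1}$, and $\xi_{t-1}\to1$. For $i\equiv t+1\pmod3$,

$$W_i+h=2/a_{t+1}-2(t+1)\delta+\big(2(t+1)i-i^2\big)\delta^2+O(\delta^3).$$

Every other cut is at most $1+O(\delta)$. So $W_{t+1}$ is the unique largest cut, and it is positive.

The cuts to be discarded are strictly satisfied. Indeed, $W_{t-1}(P_t')<0$ because $\xi_{t-1}\to1$ there. Also $F_t(P_{t+1})<0$, because $\xi_t<t\delta^3$ and $h=(t+1)\delta^2$ there.

Fix $\delta$ so that all these strict inequalities hold and all $a_t,b_t$ are positive. The inequalities persist for small $\zeta>0$.

It remains to check that the points are corners. Let $g_t=\nabla\xi_t$, so that $g_{t-1}+g_t+g_{t+1}=0$. At $P_t$, the gradients in the plane are

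$$-b_{t-1}g_{t-1},\qquad a_tg_t+\zeta g_{t-1},\qquad -b_tg_t.$$

They span the plane and have a vanishing combination with positive coefficients. The same holds at $P_t'$, because

$$(a_tg_t+\zeta g_{t-1})+\frac{\zeta}{a_{t+1}}(a_{t+1}g_{t+1}+\zeta g_t)=\Big(a_t-\zeta+\frac{\zeta^2}{a_{t+1}}\Big)g_t$$

is a positive multiple of $g_t$ for small $\zeta$.

Apply Lemma 3, and start from $W_0,F_1,W_1$ and the origin. At $P_t$ the algorithm adds $F_{t+1}$, moves to $P_t'$ and discards $W_{t-1}$. At $P_t'$ it adds $W_{t+1}$, moves to $P_{t+1}$ and discards $F_t$. By Remark 3, it cannot stop before $P_n$ if $\epsilon\le2^{-C\ell}$. Taking $\ell=\lfloor C^{-1}\log_2(1/\epsilon)\rfloor$ gives $2(2^\ell-1)$ iterations, which proves the theorem. □

**Remark 4.** Wolfe's algorithm [22] makes the same moves on this instance. After an insertion, its four points are affinely independent, so it moves from $u$ towards the origin until it leaves their tetrahedron. Apply the barycentric argument of Lemma 3 with the old $x$ and the new triple $\mathcal B$. It shows, for small $\tau$, that the ray crosses the interior of the new triangle. The plane of this triangle separates the origin from the fourth point, so this is the exit facet. Its affine minimizer has positive weights and is the next iterate. The lower bound of De Loera, Haddock and Rademacher [8] for Wolfe's algorithm concerns growing dimension and a different insertion rule. □

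## Conclusion.

With nearly worst violators and a cumulative working set, the finite termination theorem of [15] becomes a bound of $O_d(\log^d(2+L/(\epsilon\rho)))$ iterations on all separable data. The exponent is exact for $d\ge3$. If either requirement is dropped, the count can be a power of $1/\epsilon$ in dimension at most three. We have not determined the best dependence of the constant on $d$, the exact order for $d=2$, or the best exponent in Theorem 3.
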